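# A hidden lattice gas and the relaxation time of the Glauber dynamics for graph colourings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyse the Glauber dynamics for proper $k$-colourings by means of a repulsive lattice gas concealed in each pair of colour classes. Let $G$ have $n$ vertices and maximum degree at most $\Delta$, let $k\ge\Delta+2$, and put $r=k/(k-\Delta)$. Provided that $k-\Delta\ge512\sqrt k$, we show that the relaxation time is $O(r^2n)$ if $G$ is triangle-free, and $O(r\log(2r)\,n)$ if $G$ is bipartite. By a lower bound of Mizgerd, the second estimate is optimal up to the logarithm. For every graph and every $k\ge\Delta+2$ we obtain the bound $n\exp(O(\log^2(2r)))$. All implied constants are absolute. The best earlier bounds were $O(\Delta^{O(1)}n)$, and $e^{O(r^2)}n$ for $\Delta$ large in terms of $r$.

## 1 Introduction

This paper develops a way of measuring how much the Glauber dynamics for graph colourings slows down as the number of colours falls towards the maximum degree. We start from a theorem of Mizgerd [16], which bounds the variance of a function of a random colouring by the effect of exchanging two colours on a tree. To deduce anything about single-vertex updates, one must pay for these exchanges, and routing each of them along a path of updates is expensive. Instead we cover up most of the vertices which carry the two colours, by giving them other colours. Conditional on what remains visible, the covered vertices form a repulsive lattice gas just below its critical activity. Exchanging the colours on a covered tree is a move within this gas, so a single variance bound for the gas pays for all the exchanges together.

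The idea of hiding one colour class to expose a hard-core model is due to Yang [19]. Boban et al. [1] refined it by revealing part of the class in order to adjust the activities. We hide two classes at once, and match the distance of the gas from criticality to the size of the trees being exchanged.

Let $G$ be a graph with $n$ vertices and maximum degree at most $\Delta\ge1$. A step of the *Glauber dynamics* picks a vertex and one of $k$ colours uniformly at random, and gives the vertex that colour unless a neighbour already has it. The *heat-bath* version picks the colour uniformly from those absent from the neighbourhood. When $k\ge\Delta+2$, both chains converge to the uniform distribution on proper colourings. We measure the distance from this threshold by
$$r=\frac{k}{k-\Delta}.$$

Jerrum [14] proved $O(n\log n)$ mixing for fixed $k>2\Delta$. Dyer, Goldberg, Greenhill, Jerrum and Mitzenmacher [12] obtained the bound $4\times10^6\,n\log(n/\varepsilon)$ for triangle-free $\Delta$-regular graphs with $\Delta\ge14$, $n\ge120$ and $(2-8\times10^{-7})\Delta\le k\le2\Delta$. For general graphs, the ratio $k/\Delta$ sufficient for rapid mixing was lowered to $11/6$ by Vigoda [17], and for large $\Delta$ to $1.809$ by Carlson and Vigoda [3] and to any constant above $1+1/e$ by Yang [19]. Ratios close to 1 were reached under girth assumptions; see [13, 7].

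Two recent papers, both stated for the heat-bath chain, go much further. Boban et al. [1] prove $O(n\log n)$ mixing on all graphs when $r$ is bounded and $\Delta$ is large in terms of $r$. Their bound on the relaxation time is $5e^{r(r+1)}n$. Mizgerd [16] proves that the relaxation time is at most $Cn\Delta^C$ for all $k\ge\Delta+2$, with an unspecified absolute constant $C$. (He reports that Shao and Shi have independently proved rapid mixing in this range.) He also constructs bipartite graphs with relaxation time $\Omega(rn)$. Thus the constant in a bound such as that of [12] must grow at least linearly with $r$, while the known upper bounds are either exponential in $r^2$ or a power of $\Delta$.

For the relaxation time of either chain, we narrow this gap as follows.

- If $G$ is bipartite and $k-\Delta\ge512\sqrt k$, it is $O(r\log(2r)\,n)$. This matches the lower bound up to the logarithm.
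- If $G$ is triangle-free and $k-\Delta\ge512\sqrt k$, it is $O(r^2n)$. Together with [16], this gives $O(r^{O(1)}n)$ for triangle-free graphs and all $k\ge\Delta+2$.
- For every $G$ and every $k\ge\Delta+2$, it is at most $n\exp(O(\log^2(2r)))$.

No regularity is assumed. For triangle-free graphs with $k-\Delta\ge512\sqrt k$, the resulting mixing time is $O(r^2n(n\log k+\log\varepsilon^{-1}))$. This improves on [16] in the range $k=(1+o(1))\Delta$. We do not prove $O(n\log n)$ mixing from the worst initial colouring, and for fixed $r$ and large $\Delta$ the mixing time bound of [1] has the better dependence on $n$.

Section 2 proves the variance bound for lattice gases, and Section 3 applies it to colourings.

## 2 Variance bounds for a repulsive lattice gas

We first fix notation. Let $P$ be an irreducible reversible Markov chain with nonnegative eigenvalues and stationary distribution $\mu$. Inner products and norms are those of $L^2(\mu)$. The *relaxation time* is the reciprocal of the spectral gap,
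$$\tau_{\rm rel}=\sup_f\frac{\operatorname{Var}f}{\langle f,(I-P)f\rangle}.$$
The *mixing time* $\tau(\varepsilon)$ is the number of steps needed to come within total variation distance $\varepsilon$ of $\mu$ from every initial state. The two are related by
$$(\tau_{\rm rel}-1)\log\frac1{2\varepsilon}\ \le\ \tau(\varepsilon)\ \le\ \Big\lceil\tau_{\rm rel}\log\frac1{\varepsilon\min_x\mu(x)}\Big\rceil;\tag{1}$$
see [15, Chapter 12]. Logarithms are natural, and $C$ denotes a positive absolute constant whose value may change between occurrences.

A *gas of degree $D$* consists of a finite set $Z$ of sites, activities $\lambda_z\ge0$, and symmetric weights $w_{yz}\in[0,1]$ for distinct sites, such that $\sum_zw_{yz}\le D$ for every $y$. It defines a random set $I\subseteq Z$ with distribution
$$\pi(I)\ \propto\ \prod_{z\in I}\lambda_z\prod_{\{y,z\}\subseteq I}(1-w_{yz}).$$
Sites of activity zero are discarded. The *load* of $z$ is $D\lambda_z/e$. A partition $Z=Z_0\cup Z_1$ is a *$\theta$-bipartition* if the weights from any site to its own part sum to at most $\theta^2D$. Define the influences
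$$\Psi(y,z)=\pi(z\in I\mid y\in I)-\pi(z\in I\mid y\notin I),\qquad \Psi(y,U)=\sum_{z\in U}|\Psi(y,z)|.$$

The leading constants in the next lemma will become exponents, so they matter. The proof differentiates Weitz's recursion [18], as in [10]. For the hard-core model, an estimate with the leading constant of part (a) is due to Chen and Jiang [9].

**Lemma 2.1** *Let $0<\theta<1$, and suppose that every load is at most $1-\theta$.*

*(a) Every site $y$ satisfies $\Psi(y,Z)\le2/\theta+4/\sqrt\theta$. If every load is at most $t\le1/(2e)$, then $\Psi(y,Z)\le1+2et$.*

*(b) Suppose also that $Z_0\cup Z_1$ is a $\theta$-bipartition, and that the loads in $Z_0$ are at most $1-\phi$, where $\theta\le\phi<1$. Then $\Psi(y,Z_0)\le1/\phi+C\phi^{-2/3}$ for $y\in Z_0$, and $\Psi(y,Z)\le C/\phi$ for every $y$.*

**Proof.** Let $R=\pi(y\in I)/\pi(y\notin I)$, so that $\Psi(y,z)=\partial\log R/\partial\log\lambda_z$. List the sites $y_1,y_2,\dots$ with $w_i:=w_{yy_i}>0$. Form the $i$th gas by deleting $y$ and multiplying the activity of $y_j$ by $1-w_j$ for each $j<i$. Let $p_i$ be the probability that $y_i$ is occupied in this gas, and let $\Psi_i$ denote its influences. Telescoping the partition functions gives
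$$R=\lambda_y\prod_i(1-w_ip_i).\tag{2}$$
Differentiating, and using $w_ip_i(1-p_i)/(1-w_ip_i)\le w_ip_i$, we obtain
$$|\Psi(y,z)|\le\mathbf 1[y=z]+\sum_iw_ip_i\,|\Psi_i(y_i,z)|.$$

Unfold this recursion into a finite rooted tree whose nodes are labelled by sites. The root has weight 1, and the $i$th child of a node has $w_ip_i$ times the weight of its parent. Then $\Psi(y,U)$ is at most the total weight of the nodes labelled in $U$. Activities never increase in the recursion.

Consider any subtree containing the root, and let $a_j$ be its total weight at depth $j$. For the $i$th child of a node, put $q_i=w_i/D$ and $u_i=Dp_i$. Let $t_i$ be its load, and let $X_i$ be the sum of the factors $wp$ over its own children in the subtree. Then $\sum_iq_i\le1$, and (2) gives $u_i\le t_ie^{1-X_i}$. It follows that
$$u_iX_i\le t_i,\qquad u_i^2(1-X_i)^2\le16(1-u_iX_i).\tag{3}$$
The first inequality uses $Xe^{1-X}\le1$. For the second it suffices to take $u_i=e^h$ with $h=1-X_i\le1$, and then
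$$1-u_iX_i=\int_0^h\xi e^\xi\,d\xi\ \ge\ \tfrac12h^2\min(1,e^h)\ \ge\ \frac{h^2e^{2h}}{2e^2}.$$

Now $a_{j+1}$ and $a_{j+2}$ are the weighted sums, over the nodes at depth $j$, of $\sum_iq_iu_i$ and $\sum_iq_iu_iX_i$ respectively. By (3), we have $a_{j+2}\le ta_j$ whenever the loads at depth $j+1$ are at most $t$. By (3) and the Cauchy–Schwarz inequality,
$$|a_{j+1}-a_{j+2}|\le4\sqrt{a_j(a_j-a_{j+2})}.\tag{4}$$
Let $S_0$ and $S_1$ be the sums of $a_j$ over even and odd $j$ respectively. Summing (4) over even $j$, and applying Cauchy–Schwarz again, gives
$$|S_1-(S_0-1)|\le4\sqrt{S_0}.\tag{5}$$

For (a), take the whole tree. Then $S_0\le1/\theta$, so by (5) its total weight is at most $2/\theta+4/\sqrt\theta\le6/\theta$. If the loads are at most $t$ then $a_j\le(et)^j$, which gives the second assertion.

For (b), take the *alternating* subtree, in which every step passes from one part to the other. Suppose first that $y\in Z_0$. The terms $a_0=1,a_2,a_4,\dots$ are nonincreasing, while $a_1\le e$ and $a_{j+2}\le(1-\phi)a_j$ for odd $j$. Let $J=\lceil\phi^{-2/3}\rceil$. Some even $j<2J$ has $a_j-a_{j+2}\le1/J$, and for this $j$ we have $a_{j+1}\le1+4/\sqrt J$ by (4). Hence
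$$S_1\le eJ+\frac{1+4/\sqrt J}{\phi}\le\frac1\phi+C\phi^{-2/3}.$$
By (5), first $S_0\le2S_1+18$ and then $S_0\le1/\phi+C\phi^{-2/3}$. So the alternating subtree has weight at most $C/\phi$. Taking one step from the root shows that the same holds when $y\in Z_1$.

Every remaining node lies at or below a child which is in the same part as its parent, the parent being in the alternating subtree. For each parent, the factors $w_ip_i$ of such children sum to at most $e\theta^2$. The remaining nodes therefore have total weight at most $(C/\phi)\cdot e\theta^2\cdot(6/\theta)\le C$. Both assertions of (b) follow. □

To turn influence bounds into a variance bound, we reveal the occupied sites gradually. This is the localisation behind the field dynamics [5, 8], which was used near the critical activity in [4]. Working on just one side of a bipartite hard-core model goes back to Chen, Liu and Yin [6]. Write
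$$\mathcal D(g)=\mathbf E_\pi\sum_{z\in I}\big(g(I)-g(I-z)\big)^2.$$

**Theorem 2.1** *Let $0<\theta\le1/2$, and suppose that every load is at most $1-\theta$. Then $\operatorname{Var}_\pi g\le C\theta^{-2}\mathcal D(g)$ for every $g$. If the gas also has a $\theta$-bipartition, then $\operatorname{Var}_\pi g\le C\theta^{-1}\mathcal D(g)$.*

**Proof.** Given $\xi\in[0,1]^Z$, reveal each $z\in I$ independently with probability $1-\xi_z$. Let $Q$ be the revealed set and put $\Phi(\xi)=\mathbf E\operatorname{Var}(g\mid Q)$. Thus $\Phi(\mathbf 0)=0$ and $\Phi(\mathbf 1)=\operatorname{Var}_\pi g$. Write $\xi^A=\prod_{z\in A}\xi_z$, and when $\pi(Q)>0$ define
$$N_Q=\sum_{I\supseteq Q}\pi(I)\xi^{I\setminus Q},\qquad m_Q=\frac1{N_Q}\sum_{I\supseteq Q}\pi(I)\xi^{I\setminus Q}g(I).$$
Then $\Phi=\mathbf E_\pi g^2-\sum_Q(\mathbf 1-\xi)^QN_Qm_Q^2$, which is smooth because $N_Q\ge\pi(Q)>0$. For $z\notin Q$ we have $\partial_zN_Q=N_{Q+z}$ and $\partial_z(N_Qm_Q)=N_{Q+z}m_{Q+z}$. Therefore
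$$\partial_z\Phi=\sum_{Q\not\ni z}(\mathbf 1-\xi)^QN_{Q+z}\,(m_{Q+z}-m_Q)^2,\tag{6}$$
where terms with $\pi(Q+z)=0$ are omitted. In particular, $\sum_z\partial_z\Phi(\mathbf 0)=\mathcal D(g)$.

Conditional on $Q$, the set $I\setminus Q$ is a gas with the same weights and with activities at most $\xi_z\lambda_z$. Suppose that $\Psi(y,U)\le\chi$ for all $y\in U$ in each of these conditional gases. Fix $Q$, and work in its gas. Let $x_z$ be the indicator that $z$ is occupied, let $p_z=\xi_zN_{Q+z}/N_Q$ be its mean, and let $h_z=m_{Q+z}-m_Q$. With sums over the sites of $U$ in this gas,
$$\operatorname{Cov}\Big(g,\sum_zh_zx_z\Big)=\sum_zp_zh_z^2,\qquad
\operatorname{Var}\sum_zh_zx_z\le\sum_{y,z}h_y^2\,|\operatorname{Cov}(x_y,x_z)|\le\chi\sum_yp_yh_y^2,$$
since $\operatorname{Cov}(x_y,x_z)=p_y(1-p_y)\Psi(y,z)$. Cauchy–Schwarz gives $\sum_zp_zh_z^2\le\chi\operatorname{Var}(g\mid Q)$. Averaging over $Q$ and using (6), we find that
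$$\sum_{z\in U}\xi_z\,\partial_z\Phi\le\chi\,\Phi.\tag{7}$$

For the first assertion, take $U=Z$ and $\xi=u\mathbf 1$ with $0<u\le1$. The conditional loads are at most $t=u(1-\theta)$. By Lemma 2.1(a), we may use $\chi(t)=1+2et$ for $t\le1/(2e)$, and $\chi(t)=2/(1-t)+4/\sqrt{1-t}$ otherwise. Since $\Phi(u\mathbf 1)/u\to\mathcal D(g)$ as $u\to0$, integrating (7) gives
$$\Phi(\mathbf 1)\le\mathcal D(g)\exp\int_0^{1-\theta}\frac{\chi(t)-1}{t}\,dt\le C\theta^{-2}\mathcal D(g).$$

For the second assertion, write $\Phi(u_0,u_1)$ for the value of $\Phi$ when $\xi$ equals $u_i$ on $Z_i$. First follow the path $(u/2,u)$, $0<u\le1$, with $U=Z$. Here $\chi\le C$ by Lemma 2.1(b) with $\phi=1/2$, and $\chi\le1+2eu$ when $u\le1/(2e)$. The same integration gives $\Phi(1/2,1)\le C\mathcal D(g)$. Next follow the path $(u,1)$, $1/2\le u\le1$, with $U=Z_0$. Lemma 2.1(b) applies with $\phi=1-t$, where $t=u(1-\theta)$. Hence
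$$\Phi(1,1)\le\Phi(\tfrac12,1)\exp\int_{(1-\theta)/2}^{1-\theta}\Big(\frac1{1-t}+\frac C{(1-t)^{2/3}}\Big)\frac{dt}t\le C\theta^{-1}\mathcal D(g).\qquad\square$$

## 3 Applying the variance bounds to graph colourings

Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$. Put $s=k-\Delta\ge2$, so that $r=k/s$. Let $\sigma$ be a uniformly random proper $k$-colouring. Write $A_v=A_v(\sigma)$ for the set of colours absent from the neighbourhood $N(v)$, and $\sigma^{v,c}$ for the result of giving $v$ the colour $c$. Define
$$\mathcal E(f)=\frac1{2k}\sum_v\mathbf E\sum_{c\in A_v}\big(f(\sigma^{v,c})-f(\sigma)\big)^2,\qquad
\mathcal E_{\rm H}(f)=\frac12\sum_v\mathbf E\sum_{c\in A_v}\frac{\big(f(\sigma^{v,c})-f(\sigma)\big)^2}{|A_v|}.$$
If $P_v$ denotes conditional expectation given the colours off $v$, then $\mathcal E_{\rm H}(f)=\sum_v\|f-P_vf\|^2$.

The heat-bath chain is the average of the projections $P_v$. The Glauber dynamics is the average of the operators $(1-|A_v|/k)I+(|A_v|/k)P_v$. So both have nonnegative eigenvalues. Their relaxation times are, respectively,
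$$\tau_{\rm H}=n\sup_f\frac{\operatorname{Var}f}{\mathcal E_{\rm H}(f)},\qquad\tau_{\rm rel}=n\sup_f\frac{\operatorname{Var}f}{\mathcal E(f)}.$$
Since $s\le|A_v|\le k$, we have $\mathcal E\le\mathcal E_{\rm H}\le r\mathcal E$, and hence $\tau_{\rm H}\le\tau_{\rm rel}\le r\tau_{\rm H}$.

Section 3.1 shows that exchanges on trees with $O(r)$ vertices control the variance. Section 3.2 deduces the bound for arbitrary graphs. For triangle-free graphs, Section 3.3 estimates the number of available colours and Section 3.4 constructs the hidden gas. The main theorem is proved in Section 3.5.

### 3.1 Exchanging two colours on a small tree

We use the framework of [16]. For a pair $\alpha$ of colours, let $V_\alpha$ be the set of vertices whose colour lies in $\alpha$. The components of $G[V_\alpha]$ are the *$\alpha$-components*, and those which are trees are the *$\alpha$-trees*. To *flip* a component is to exchange its two colours.

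Fixing $V_\alpha$ and the colours outside it leaves an *$\alpha$-cube* of colourings, with one independent uniform sign for each component. On each cube, expand $f=\sum_S\hat f(S)\chi_S$, where $S$ ranges over sets of components and $\chi_S$ is the product of their signs.

Fix a total order on the subsets of $V$ in which smaller sets come first. For $T\subseteq V$, let $f_{\alpha,T}$ be the sum of the terms for which $T$ is the first tree in $S$. This function vanishes wherever $T$ is not an $\alpha$-tree. For fixed $\alpha$, the maps $f\mapsto f_{\alpha,T}$ are orthogonal projections with mutually orthogonal ranges on every cube. Projections belonging to disjoint pairs of colours commute, because the corresponding flips do. Put
$$L_\alpha f=\sum_T\frac{f_{\alpha,T}}{|T|},\qquad L=\sum_\alpha L_\alpha.$$

We quote the following inequality, which is [16, Lemma 2.2] for a simple graph with no marked vertices.

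**Lemma 3.1 (Mizgerd)** *Let $H$ be a 3-colourable graph, and make the definitions above for uniform proper 3-colourings of $H$. Let $\partial_HT$ be the set of edges of $H$ leaving $T$. Then every $f$ satisfies*
$$\Big\|\sum_\alpha L_\alpha f\Big\|^2\ge\sum_{\alpha,T}\frac{|T|+2-|\partial_HT|}{2|T|^2}\,\|f_{\alpha,T}\|^2.$$

The next lemma is also Mizgerd's, being contained in the proof of [16, Theorem 2.1]. We repeat the derivation because we need its intermediate inequality. Sums over $\alpha,\beta$ are over ordered pairs, and include $\alpha=\beta$.

**Lemma 3.2** *For $k\ge\Delta+2$ and every $f$,*
$$\sum_{\alpha\cap\beta\ne\emptyset}\lang L_\alpha f,L_\beta f\rang\ge\frac s2\langle f,Lf\rangle\qquad\text{and}\qquad\langle f,Lf\rangle\ge\frac s2\operatorname{Var}f.$$

**Proof.** The first sum equals $\sum_\Gamma\|\sum_{\alpha\subset\Gamma}L_\alpha f\|^2-(k-3)\sum_\alpha\|L_\alpha f\|^2$, where $\Gamma$ ranges over triples of colours. For each $\Gamma$, condition on the set of vertices coloured from $\Gamma$ and on the colours elsewhere, and apply Lemma 3.1.

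An edge leaving an $\alpha$-tree $T$ is counted for exactly one triple containing $\alpha$, and there are at most $\Delta|T|-2(|T|-1)$ such edges. So the coefficient of $\|f_{\alpha,T}\|^2$ is at least
$$\frac{(k-2)(|T|+2)-\Delta|T|+2(|T|-1)-2(k-3)}{2|T|^2}=\frac s{2|T|}.$$
This proves the first inequality.

For disjoint $\alpha,\beta$, the operators $L_\alpha$ and $L_\beta$ commute and are positive semidefinite, so $\langle L_\alpha f,L_\beta f\rangle\ge0$. Hence $\|Lf\|^2\ge(s/2)\langle f,Lf\rangle$, and every nonzero eigenvalue of $L$ is at least $s/2$. A function in the kernel is unchanged by tree flips, and in particular by recolouring one vertex. It is therefore constant, as the Glauber dynamics is irreducible. □

We now show that large trees can be discarded at the cost of only a constant factor.

**Lemma 3.3** *For $k\ge\Delta+2$ and every $f$,*
$$\operatorname{Var}f\le\frac{10}s\sum_\alpha\sum_{|T|\le16r}\frac{\|f_{\alpha,T}\|^2}{|T|}.$$

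**Proof.** Write $L_\alpha=L'_\alpha+L''_\alpha$, where $L'_\alpha$ consists of the terms with $|T|\le16r$, and put $L'=\sum_\alpha L'_\alpha$. Let $\kappa$ be the least eigenvalue of $L'$ on functions of mean zero, with unit eigenfunction $f$. We must show that $\kappa\ge s/10$. Put $\Lambda=\langle f,Lf\rangle$, so that $\Lambda\ge s/2$.

On families $(g_\alpha)$ of functions, consider the seminorm given by
$$\|(g_\alpha)\|_*^2=\sum_c\Big\|\sum_{\alpha\ni c}g_\alpha\Big\|^2=\sum_{\alpha\cap\beta\ne\emptyset}\langle g_\alpha,g_\beta\rangle+\sum_\alpha\|g_\alpha\|^2.$$
Lemma 3.2 gives $\|(L_\alpha f)\|_*^2\ge s\Lambda/2$. Disjoint pairs contribute nonnegatively to $\|L'f\|^2$, and the eigenvalues of $L'_\alpha$ lie in $[0,1]$. Hence
$$\|(L'_\alpha f)\|_*^2\le\|L'f\|^2+\langle f,L'f\rangle=\kappa^2+\kappa.$$
The eigenvalues of $L''_\alpha$ lie in $[0,1/(16r)]$, so Cauchy–Schwarz gives
$$\|(L''_\alpha f)\|_*^2\le2k\sum_\alpha\|L''_\alpha f\|^2\le\frac{2k\Lambda}{16r}=\frac{s\Lambda}8.$$
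By the triangle inequality, $\kappa^2+\kappa\ge s\Lambda/8\ge s^2/16$. If $\kappa<s/10$ then, since $s\ge2$, we would have $\kappa^2+\kappa<s^2/100+s^2/20<s^2/16$. □

### 3.2 A bound for arbitrary graphs

Mizgerd [16, Theorem 1.3] obtains the bound $n\Delta^{O(\log\Delta)}$ by routing tree flips along paths of updates. We use the same approach, but spread the paths over all the available colours. With Lemma 3.3, this replaces $\Delta$ by $r$.

**Theorem 3.1** *For every graph and every $k\ge\Delta+2$,*
$$\tau_{\rm H}\le\tau_{\rm rel}\le n\exp\big(C\log^2(2r)\big).$$

**Proof.** Let $\sigma^T$ be the result of flipping the $\alpha$-tree $T$, and put
$$U(m)=\sum_\alpha\mathbf E\sum_{\substack{\alpha\text{-trees }T\\|T|\le m}}\big(f(\sigma^T)-f(\sigma)\big)^2.$$
Then $U(1)=2k\mathcal E(f)$.

Let $T$ be an $\alpha$-tree with $2\le|T|\le m$. Fix a vertex $v\in T$ such that every component of $T-v$ has at most $m/2$ vertices. Since $v$ has a neighbour in $T$, there are at least $s-1\ge s/2$ colours $c\in A_v\setminus\alpha$. For each of them, pass from $\sigma$ to $\sigma^T$ as follows: give $v$ the colour $c$, flip the components of $T-v$ in the fixed order, and give $v$ its final colour. This takes at most $m+1$ steps. Apply Cauchy–Schwarz along the path and average over $c$, so that each path has weight at most $2/s$.

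A given first step or last step belongs to at most $k$ paths in that role, since together with $\alpha$ it determines the path. Now consider an intermediate step which flips an $\alpha$-tree $T'$ in a colouring $\sigma'$. There are at most $\Delta m/2$ choices for $v$, which must be adjacent to $T'$. Given $v$, we recover $c=\sigma'(v)$, and we recover the components of $T-v$ as the $\alpha$-components adjacent to $v$. The order shows which have already been flipped, so the path is determined. As the distribution is uniform, it follows that
$$U(m)\le U(1)+(m+1)\big(4rU(1)+rmU(m/2)\big)\le5rm^2\,U(m/2).$$

Take $m=2^j$ with $16r\le m<32r$. Every Fourier term of $f_{\alpha,T}$ changes sign when $T$ is flipped, so $\sum_\alpha\sum_{|T|\le m}\|f_{\alpha,T}\|^2\le U(m)/4$. Lemma 3.3 now gives $\operatorname{Var}f\le5r(5rm^2)^j\mathcal E(f)$. □

### 3.3 The number of available colours

Throughout Sections 3.3 and 3.4 we assume that
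$$G\text{ is triangle-free}\qquad\text{and}\qquad s\ge512\sqrt k.\tag{8}$$
In particular, $k>s\ge2^{18}$.

Fix a pair $\alpha$ of colours, and put
$$B_v=|A_v\setminus\alpha|,\qquad y_v=\max(0,\,1-eB_v/k).$$
Thus $B_v\ge s-2$, and $y_v$ measures the shortfall of $B_v$ from $k/e$. Let $P_x^\alpha$ be the projection which resamples $\sigma(x)$ uniformly from $A_x\setminus\alpha$ if $\sigma(x)\notin\alpha$, and does nothing otherwise. Write $\nabla_x=I-P_x^\alpha$.

The fact that $y_v$ is small on average goes back to Dyer and Frieze [11]. As in [16], we need this to remain true under a weight, with an error controlled by single-vertex updates.

**Lemma 3.4** *Assume (8). For every function $F$, every vertex $v$ and every $\theta>0$,*
$$\mathbf E[y_vF^2]\le\Big(\theta+\frac4{\sqrt k}\Big)\|F\|^2+\frac9{\theta k}\sum_{x\in N(v)}\|\nabla_xF\|^2.$$

**Proof.** Condition on the set $N'=N(v)\setminus V_\alpha$ and on all colours outside $N'$. It suffices to prove the inequality under this conditioning. Since $N'$ is an independent set, the colours of the vertices $x\in N'$ are independent, each uniform on $A_x\setminus\alpha$. By the arithmetic–geometric mean inequality,
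$$\mathbf EB_v=\sum_{c\notin\alpha}\ \prod_{x\in N':\,c\in A_x}\Big(1-\frac1{B_x}\Big)\ge(k-2)\prod_{x\in N'}\Big(1-\frac1{B_x}\Big)^{B_x/(k-2)}\ge\frac{k-2}e.$$
The last step uses $(1-1/B_x)^{B_x}\ge\exp(-(s-2)/(s-3))$ and $\Delta\le(s-2)(s-3)$.

Changing one colour changes $B_v$ by at most 1, so $\operatorname{Var}B_v\le k$. Consequently $\mathbf Ey_v\le2/k+e/\sqrt k\le4/\sqrt k$.

Reveal the colours on $N'$ in turn, and write $y_v-\mathbf Ey_v=\sum_xd_x$ as a sum of martingale differences. Then $|d_x|\le3/k$ and $P_x^\alpha d_x=0$. Therefore
$$\mathbf E[d_xF^2]=\mathbf E\big[d_x\big(F^2-(P_x^\alpha F)^2\big)\big]\le\frac6k\|F\|\,\|\nabla_xF\|\le\frac\theta k\|F\|^2+\frac9{\theta k}\|\nabla_xF\|^2.$$
Summing over the at most $k$ vertices $x$ completes the proof. □

As a first application, we compare the two chains without losing a factor of $r$. Let $\mathcal L=n(I-P)$, where $P$ is the transition matrix of the Glauber dynamics, so that $\langle f,\mathcal Lf\rangle=\mathcal E(f)$. The proof uses a discrete Bochner identity of the kind found in [2].

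**Lemma 3.5** *Assume (8). Then $\mathcal E_{\rm H}(f)\le C\big(\mathcal E(f)+\|\mathcal Lf\|^2\big)$ for every $f$.*

**Proof.** A *move* at $\sigma$ is a pair $m=(v,c)$ with $c\in A_v\setminus\{\sigma(v)\}$. Put $\delta_mf=f(\sigma^{v,c})-f(\sigma)$, so that
$$k^2\|\mathcal Lf\|^2=\mathbf E\sum_{m,m'}\delta_mf\,\delta_{m'}f.$$
There are three kinds of pair in this sum.

- Pairs at the same vertex contribute a sum of squares.
- Pairs at adjacent vertices with the same new colour contribute at least $-2k\Delta\,\mathcal E(f)$, because each move has at most $\Delta$ such partners.
- Any other pair, which we call *compatible*, spans a square of four proper colourings. The products at its four corners sum to $(\delta_m\delta_{m'}f)^2$.

It follows that
$$M:=\mathbf E\sum_{m,m'\text{ compatible}}(\delta_m\delta_{m'}f)^2\le4k^2\big(\|\mathcal Lf\|^2+2\mathcal E(f)\big).\tag{9}$$

Fix $v$ and $\alpha$, and let $\varphi=\min(1,\max(0,4y_v-1))$. This function vanishes when $y_v\le1/4$, equals 1 when $y_v\ge1/2$, and changes by at most $12/k$ when one vertex is recoloured. Hence $\|\nabla_x(F\varphi)\|^2\le2\|\nabla_xF\|^2+144k^{-2}\|F\|^2$ for any $F$. Apply Lemma 3.4 to $F\varphi$ with $\theta=1/8$. Its left side is at least $\|F\varphi\|^2/4$, so
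$$\mathbf E\big[F^2\,\mathbf 1[y_v\ge\tfrac12]\big]\le\|F\varphi\|^2\le\frac Ck\sum_{x\in N(v)}\|\nabla_xF\|^2+\frac C{k^2}\|F\|^2.\tag{10}$$

Let $F_{v,\alpha}$ be the change in $f$ on flipping $\{v\}$ if this is an $\alpha$-component, and zero otherwise. Then
$$\sum_{v,\alpha}\|F_{v,\alpha}\|^2=2k\mathcal E(f),\qquad\sum_{v,\alpha}\mathbf E\frac{F_{v,\alpha}^2}{|A_v|}=2\mathcal E_{\rm H}(f),\qquad\sum_{v,\alpha}\sum_{x\in N(v)}\|\nabla_xF_{v,\alpha}\|^2\le\frac Ms.$$
The last bound holds because the moves made by $P_x^\alpha$ are compatible with the flip at $v$, and each enters $\|\nabla_xF_{v,\alpha}\|^2$ with weight $1/(2B_x)\le1/s$.

Finally, $1/|A_v|\le2e/k+\mathbf 1[y_v\ge1/2]/s$. Applying (10) to each $F_{v,\alpha}$ gives $\mathcal E_{\rm H}(f)\le C\mathcal E(f)+CM/(ks^2)$. The result follows from (9), since $s^2\ge k$. □

### 3.4 Hiding two colours

Let $\ell$ be an integer with $1\le\ell\le\sqrt k/32$, and set
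$$\theta=\frac1{8\ell},\qquad\lambda=\frac{(1-\theta)e}k,\qquad\rho=(1+\lambda)^{-2}.$$
Put $\gamma=1$ if $G$ is bipartite, and $\gamma=2$ otherwise. Fix $\alpha=\{a,b\}$, and for any proper colouring $\omega$ let $\lambda_v(\omega)=\min(\lambda,1/B_v(\omega))$.

From $\sigma$ we construct a random proper colouring $\omega$, treating the $\alpha$-components independently. Let $K$ be such a component, with $e(K)$ edges. A *cover* of $K$ is a recolouring of all its vertices with colours outside $\alpha$ which keeps the colouring proper. Choose each cover with probability
$$\rho^{\,e(K)}\prod_{v\in K}\lambda_v(\omega),\tag{11}$$
and with the remaining probability leave $K$ unchanged. If a cover is chosen, we say that $K$ is *hidden*. Distinct components are nonadjacent, so (11) depends only on the cover and on the colours of the outside neighbours of $K$.

We must check that these probabilities sum to at most 1. If $v$ has $d_v$ neighbours in $K$, then $B_v(\omega)\le B_v(\sigma)\le B_v(\omega)+d_v$. Hence $\lambda_v(\omega)B_v(\sigma)\le1+\lambda d_v$, and so
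$$(1+\lambda)^{-d_v}\lambda_v(\omega)\le\min\big(\lambda,\,1/B_v(\sigma)\big).\tag{12}$$
The probability (11) is the product over $v\in K$ of the left sides of (12), and there are at most $\prod_{v\in K}B_v(\sigma)$ covers. This settles the point. Counting only the covers which give $v$ a specified colour $c$, we also obtain
$$\operatorname{Prob}[\omega(v)=c\mid\sigma]\le\lambda\qquad(v\in V_\alpha,\ c\notin\alpha).\tag{13}$$

**Lemma 3.6** *Assume (8), and write $\omega_\alpha$ for the colouring constructed from the pair $\alpha$. Then every $f$ satisfies*
$$\sum_\alpha\mathbf E\operatorname{Var}\big(f(\sigma)\mid\omega_\alpha\big)\le Ck\ell^\gamma\,\mathcal E(f).$$

**Proof.** Fix $\alpha$ and a possible value $\omega$. Let $V'$ be the set of vertices $v$ such that, in $\omega$, neither $v$ nor any neighbour has a colour in $\alpha$. The colourings $\sigma$ which can lead to $\omega$ are the proper colourings obtained from $\omega$ by giving colours in $\alpha$ to some vertices of $V'$. Record this choice as a set $I\subseteq V'\times\alpha$.

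The components left unchanged are precisely the $\alpha$-components of $\omega$. Their neighbours lie outside $V'$, so the probability that they were left unchanged does not depend on $I$. By (11), the conditional distribution of $I$ is therefore a gas on $V'\times\alpha$. The site $(v,c)$ has activity $\lambda_v(\omega)$, and the nonzero weights are

- $1$ between $(u,c)$ and $(v,c)$, for $uv\in E$;
- $1-\rho$ between $(u,a)$ and $(v,b)$, for $uv\in E$;
- $1$ between $(v,a)$ and $(v,b)$.

Since $1-\rho\le2\lambda\le6/k$, the weights at a site sum to at most $\Delta+7\le k$. We may thus take $D=k$, and then every load is at most $1-\theta$. If $G$ is bipartite, divide the sites according to the sides of $G$. Only the third kind of weight lies within a part, and $1\le\theta^2k$, so this is a $\theta$-bipartition.

Removing a site at $v$ from $I$ gives $v$ the colour $\omega(v)$. Theorem 2.1 and (13) therefore yield
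$$\mathbf E\operatorname{Var}(f\mid\omega_\alpha)\le C\theta^{-\gamma}\lambda\ \mathbf E\sum_{v\in V_\alpha}\sum_{c\in A_v}\big(f(\sigma^{v,c})-f(\sigma)\big)^2.$$
Each vertex lies in $V_\alpha$ for $k-1$ pairs $\alpha$, and $k\lambda\le e$. Summing over $\alpha$ proves the lemma. □

It remains to show that small trees are usually hidden, even when colourings are weighted by $f_{\alpha,T}^2$. Put
$$W_\ell=\sum_\alpha\sum_{|T|\le\ell}\|f_{\alpha,T}\|^2.$$

**Theorem 3.2** *Assume (8). For every $f$ and every integer $1\le\ell\le\sqrt k/32$, we have $W_\ell\le Ck\ell^\gamma\,\mathcal E_{\rm H}(f)$.*

**Proof.** Fix $\alpha$, and let $h_T(\sigma)$ be the probability that the $\alpha$-tree $T$ is hidden. Given the $\alpha$-cube of $\sigma$, the choice of hidden components and of their covers is independent of the signs. Given $\omega$ and the cube, the signs of the hidden components are still independent and uniform. Further conditioning can only reduce the expected conditional variance, so Parseval's identity gives
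$$\mathbf E\operatorname{Var}(f\mid\omega)\ \ge\ \mathbf E\sum_S\hat f(S)^2\,\mathbf 1[S\text{ contains a hidden component}]\ \ge\ \sum_{|T|\le\ell}\mathbf E\big[h_Tf_{\alpha,T}^2\big].\tag{14}$$

Colouring outwards from a root shows that $T$ has at least $\prod_{v\in T}(B_v-1)$ covers, where $B_v=B_v(\sigma)$. Each cover has $\lambda_v(\omega)\ge\min(\lambda,1/B_v)$. Hence
$$h_T\ge\prod_{v\in T}\rho\,(B_v-1)\min(\lambda,1/B_v).$$
Each factor lies in $[0,1]$ and is at least $\min(\lambda B_v,1)-3\lambda\ge1-\theta-y_v-9/k$. Thus
$$h_T\ge1-|T|\Big(\theta+\frac9k\Big)-\sum_{v\in T}y_v.$$
Insert this into (14), and apply Lemma 3.4 with $F=f_{\alpha,T}$ for each $v\in T$. Since $\ell(2\theta+9/k+4/\sqrt k)\le1/2$, we obtain
$$\frac12\sum_{|T|\le\ell}\|f_{\alpha,T}\|^2\le\mathbf E\operatorname{Var}(f\mid\omega)+\frac{72\ell}k\sum_x\sum_T|N(x)\cap T|\,\|\nabla_xf_{\alpha,T}\|^2.\tag{15}$$

The resampling $P_x^\alpha$ preserves $V_\alpha$ and commutes with flips of $\alpha$-components. So $\nabla_xf_{\alpha,T}=(\nabla_xf)_{\alpha,T}$. The quantity $n_\alpha(x)=|N(x)\cap V_\alpha|$ is constant on each cube, and is at least $|N(x)\cap T|$ whenever $T$ is an $\alpha$-tree. By orthogonality on each cube,
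$$\sum_T|N(x)\cap T|\,\|\nabla_xf_{\alpha,T}\|^2\le\mathbf E\big[n_\alpha(x)(\nabla_xf)^2\big]\le\mathbf E\big[n_\alpha(x)(f-P_xf)^2\big].$$
For the second inequality, condition on the colours off $x$. These determine $n_\alpha(x)$, and $P_x^\alpha$ conditions on more information than $P_x$ does.

Now $\sum_\alpha n_\alpha(x)=(k-1)|N(x)|\le k^2$ for every colouring. Summing (15) over $\alpha$ and using Lemma 3.6, we conclude that
$$\tfrac12W_\ell\le Ck\ell^\gamma\mathcal E(f)+72k\ell\,\mathcal E_{\rm H}(f).$$
The theorem follows, since $\mathcal E\le\mathcal E_{\rm H}$. □

### 3.5 The relaxation time of the Glauber dynamics

We can now combine Lemma 3.3 with Theorem 3.2.

**Theorem 3.3** *There is an absolute constant $C$ with the following property. Let $G$ be a triangle-free graph with $n$ vertices and maximum degree at most $\Delta$. Suppose that $k-\Delta\ge512\sqrt k$, and let $r=k/(k-\Delta)$. Then*
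$$\tau_{\rm H}\le\tau_{\rm rel}\le Cr^2n.$$
*If in addition $G$ is bipartite, then*
$$\tau_{\rm H}\le\tau_{\rm rel}\le Cr\log(2r)\,n.$$
*In each case, the mixing time $\tau(\varepsilon)$ of either chain is at most $n\log k+\log\varepsilon^{-1}$ times the stated bound.*

**Proof.** Let $m=\lfloor16r\rfloor$. The hypothesis on $k$ gives $m\le\sqrt k/32$. By Lemma 3.3, summation by parts and Theorem 3.2,
$$\operatorname{Var}f\le\frac{10}s\Big(\frac{W_m}m+\sum_{\ell=1}^{m-1}\frac{W_\ell}{\ell(\ell+1)}\Big)\le Cr\Big(m^{\gamma-1}+\sum_{\ell=1}^{m-1}\ell^{\gamma-2}\Big)\mathcal E_{\rm H}(f).$$
Thus $\operatorname{Var}f\le CR\,\mathcal E_{\rm H}(f)$, where $R=r^2$ if $\gamma=2$ and $R=r\log(2r)$ if $\gamma=1$.

Take $f$ to be a unit eigenfunction of $\mathcal L$ with eigenvalue $\kappa=n/\tau_{\rm rel}$. Lemma 3.5 gives $1\le CR(\kappa+\kappa^2)$. Either $\kappa\ge1$ or $\kappa\ge1/(2CR)$, and in both cases $\tau_{\rm rel}=O(Rn)$. The statement about mixing times follows from (1), since there are at most $k^n$ colourings. □

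For the remaining values of $k$ we appeal to [16, Theorem 1.2], which states that $\tau_{\rm H}\le Cn\Delta^C$ for every graph and every $k\ge\Delta+2$.

**Corollary 3.1** *For every triangle-free graph and every $k\ge\Delta+2$, we have $\tau_{\rm H}\le\tau_{\rm rel}\le Cr^Cn$.*

**Proof.** If $s\ge512\sqrt k$, use Theorem 3.3. Otherwise $\Delta<k<2^{18}r^2$, and the result follows from the quoted bound and $\tau_{\rm rel}\le r\tau_{\rm H}$. □

Mizgerd [16, Theorem 1.4] shows that, whenever $k\ge\Delta+2$ and $n\ge2\lceil4k^3/(k-\Delta)^2\rceil$, some bipartite graph with $n$ vertices and maximum degree at most $\Delta$ has $\tau_{\rm H}\ge crn$, where $c>0$ is absolute. For such $n$, and for $k-\Delta\ge512\sqrt k$, the largest relaxation time of either chain on a bipartite graph therefore lies between
$$c\,\frac{kn}{k-\Delta}\qquad\text{and}\qquad C\,\frac{kn}{k-\Delta}\log\frac{2k}{k-\Delta}.$$
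For example, if $k=\Delta+\lceil\Delta^a\rceil$ with fixed $1/2<a<1$, it is $\Delta^{1-a+o(1)}n$ as $\Delta\to\infty$. We do not know whether $O(rn)$ is the correct bound for all graphs, or whether the mixing time is $O(r^{O(1)}n\log n)$.
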